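# One eigenvector and no parameters: the dynamical Bethe-Hessian down to the detectability threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

This article studies community detection in sparse graphs whose communities drift with time. Dall'Amico, Couillet and Tremblay introduced a dynamical Bethe-Hessian matrix for this task. They argued heuristically that, when the persistence of the labels is known, one of its negative eigenvectors, of unknown position, is informative down to the conjectured detectability threshold. We determine the negative outliers of this matrix for matched and mismatched couplings, in a degree-corrected model whose parameters may vary with time. This proves their prediction, except for its eigenvalue count, which we show to be false and correct. We then show that an explicit low-rank deflation moves an informative eigenvector to the bottom of the spectrum, and that this vector alone labels every snapshot better than chance. The resulting spectral algorithm takes only the graphs as input. Everywhere above the threshold, it recovers the communities in this sense and consistently estimates their persistence and strength at each time.

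## 1 Introduction

Many networks are observed repeatedly while their members move between groups. A single snapshot may be too sparse to reveal the groups although the whole sequence does. For the dynamical stochastic block model, Ghasemian et al. [2] predicted the *detectability threshold* at which reconstruction becomes possible.

Spectral methods are well understood on one sparse graph. The non-backtracking matrix reaches the static threshold [4–6]. The Bethe-Hessian [3] is a smaller, symmetric alternative, analyzed rigorously in [7, 8]. Dong and McKenzie recently counted its negative outliers for every mean degree above one [9] and showed that their eigenvectors achieve weak recovery [10]. These two results assume equal expected degrees.

Less is known for several graphs. Yang, Lin and Sen [11] treat multi-layer and dynamic models with diverging degrees. At bounded degree, Liu, Mohanty and Raghavendra [13] study general planted models with known parameters. Gong, Huang and Li [12] find the threshold for layers that are noisy copies of one labeling, using subgraph counts, and leave spectral methods open.

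The closest work is [1], which defines the dynamical Bethe-Hessian. Its main result (Proposition 1 there) describes the spectrum at one choice of couplings and rests on an unproved assumption about the non-backtracking spectrum. It does not locate the informative eigenvector, it requires the label persistence as an input, and it assumes time-independent parameters. This article removes these limitations. Specifically:

1. We count the negative outliers of the dynamical Bethe-Hessian and locate the outliers of the non-backtracking matrix (Proposition 1). Contrary to [1], the former need not be as numerous as the real non-backtracking outliers larger than one.
2. We show that the lowest eigenvector of a deflated matrix is correlated with the labels at every time, with one common sign (Proposition 2).
3. We give an algorithm that reaches the threshold with no knowledge of the parameters and estimates them consistently (Proposition 3). Estimating the persistence and handling time-dependent parameters are the two problems raised in the conclusion of [1].

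**Notations.** The spectral radius is $\rho(\cdot)$, and $\mu_1\le\mu_2\le\cdots$ are the eigenvalues of a symmetric matrix. In matrix inequalities, scalars stand for multiples of the identity. A sequence $\xi=(\xi_t)$ also denotes the diagonal matrix acting as $\xi_t$ at time $t$. Products, powers and moduli of sequences are entrywise. Limits are in probability as $n\to\infty$ with $T$ fixed, "w.h.p." means with probability tending to one, and $C$ is a constant that may change between lines.

## 2 Model and setting

### 2.1 The dynamical degree corrected block model

There are $n$ individuals and $T\ge2$ snapshots. The node $i_t$ is individual $i$ at time $t$. The weights $\theta_i$ are i.i.d., positive and bounded, with mean $1$ and second moment $\Phi$.

Until Section 4.2 there are two classes. The labels $\sigma_{i_t}\in\{\pm1\}$ are independent across individuals and independent of the weights. They are uniform at time $1$. Between $t$ and $t+1$, a label is kept with probability $\eta_t$ and redrawn uniformly otherwise. Given weights and labels, the *spatial edges* $\{i_t,j_t\}$ appear independently with probabilities

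$$p^{(t)}_{ij}=\frac{c_t\,\theta_i\theta_j}{n}\,(1+\lambda_t\sigma_{i_t}\sigma_{j_t}).$$

We assume $\eta_t\in(0,1)$, $\lambda_t\in(0,1]$ and, as in [1], $d_t:=c_t\Phi>1$. The model of [1] is the case of constant $c,\lambda,\eta$.

The graph $\mathcal G$ consists of the spatial edges and the *temporal edges* $\{i_t,i_{t+1}\}$. The $nT\times nT$ matrices $A$ and $D$ are the adjacency and degree matrices of the spatial edges only.

### 2.2 Detectability threshold

For $q=(q_1,\dots,q_{T-1})$, let $K(q)$ be the symmetric $T\times T$ matrix with $K(q)_{st}=q_s\cdots q_{t-1}$ for $s<t$ and unit diagonal. The signal-to-noise ratio is

$$\tau=\rho\big(d\lambda^2K(\eta^2)\big).$$

For constant parameters, $\tau=\alpha^2/\alpha_c(T,\eta)^2$, where $\alpha=\sqrt{c\Phi\lambda^2}$ and $\alpha_c$ is the threshold of [1, 2] (Appendix A). The threshold is thus $\tau=1$.

## 3 Main results

### 3.1 The dynamical Bethe-Hessian matrix and its deflation

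Give weight $\xi_t$ to the spatial edges at time $t$ and weight $h_t$ to the edges $\{i_t,i_{t+1}\}$. For a graph with edge weights $\omega$, the Bethe-Hessian and non-backtracking matrices are

$$H_{uv}=\mathbb 1_{u=v}\Big(1+\sum_{x\sim u}\frac{\omega_{ux}^2}{1-\omega_{ux}^2}\Big)-\mathbb 1_{u\sim v}\frac{\omega_{uv}}{1-\omega_{uv}^2},\qquad B_{(uv),(xy)}=\mathbb 1_{v=x}\mathbb 1_{y\ne u}\,\omega_{xy}.$$

On $\mathcal G$ these are the matrices $H=H_{\xi,h}$ and $B=B_{\xi,h}$ of [1]. Since the Bethe-Hessian of the weighted time path is $K(h)^{-1}$,

$$H=\Sigma^{-1}+L,\qquad \Sigma=K(h)\otimes I_n,\qquad L=(1-\xi^2)^{-1}(\xi^2D-\xi A).$$

Let $e_t$ be the indicator vector of snapshot $t$, divided by $\sqrt n$.

**Definition 1.** The *deflated* Bethe-Hessian is

$$\tilde H=\tilde H_{\xi,h}=H+\sum_{t=1}^T\frac{\xi_t}{1+\xi_t}\,\frac{De_te_t^\top D}{e_t^\top De_t}.$$

A rank-one correction of the static matrix appears, for robust recovery, in [15]. Ours uses only observed degrees. It is chosen so that $\tilde H-\Sigma^{-1}$ annihilates each $e_t$, because $Le_t=-\frac{\xi_t}{1+\xi_t}De_t$.

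Two numbers measure the noise and the signal:

$$\varrho(\xi,h)=\rho\big(d|\xi|^2K(|h|^2)\big),\qquad \beta(\xi,h)=\rho\big(d\lambda\xi K(h\eta)\big).$$

We call $(\xi,h)\in(0,1)^{2T-1}$ *admissible* if $\varrho\le1$. The choice of [1] is $(\lambda_d,\eta)$ with $\lambda_d=\lambda/\sqrt\tau$. It has $\varrho=1$ and $\beta=\sqrt\tau$.

### 3.2 The isolated eigenvalues

Let $U_1,U_2$ be the $nT\times T$ matrices whose $t$-th columns are supported on snapshot $t$, with entries $\theta_i/\sqrt{n\Phi}$ and $\theta_i\sigma_{i_t}/\sqrt{n\Phi}$ respectively. Put $U=[U_1,U_2]$ and

$$\Gamma(h)=K(h)\oplus K(h\eta),\qquad \Lambda=d\xi\oplus d\lambda\xi,\qquad M=\Gamma(h)^{-1}-\Lambda=M_1\oplus M_2 .$$

The block $M_2$ has a negative eigenvalue if and only if $\beta>1$. Finally, let $p(z)=\det\big(I-z\Lambda\Gamma(zh)\big)$.

**Proposition 1.** *Let $(\xi,h)$ be admissible, and let $m$ be the number of negative eigenvalues of $M$. There is $\delta>0$ such that:*

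*(i) If $R>1$ and $p$ has no zero of modulus $1/R$, the eigenvalues of $B$ of modulus larger than $R$ converge, with multiplicities, to the inverses of the zeros of $p$ in $\{|z|<1/R\}$.*

*(ii) W.h.p. $\mu_j(H)\le-\delta$ for $j\le m$. For every fixed $j>m$, $\mu_j(H)\to0$.*

*(iii) W.h.p., for every unit vector $w$ in the negative eigenspace of $M$, the projection of $Uw$ on the first $m$ eigenvectors of $H$ has norm at least $\delta$.*

At $(\lambda_d,\eta)$, this proves three claims of [1]. The bulk of $B$ is asymptotically in the unit disk, the bulk of $H$ starts at zero, and the negative outliers are informative when $\tau>1$. As in [8, 9], only eigenvalues bounded away from zero count as outliers.

The remaining claim of [1] is that $m$ equals the number of real outliers of $B$ larger than $1$. **This is false.** Take $T=2$, $\eta=0.9$, $\lambda=1/4$ and $c\Phi=28.96$. Then $\sqrt\tau=1.81$, $d\lambda_d=4$, and

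$$p(z)=(1-4z-3.6z^2)(1-4z+3.6z^2)(1-z-0.81z^2)(1-z+0.81z^2).$$

The outliers of $B$ converge to $2+\sqrt{7.6}$, $2\pm\sqrt{0.4}$ and $0.5+\sqrt{1.06}$. These **four** limits are simple and larger than $1$, so the outliers are real w.h.p. However, $\Lambda\Gamma$ has eigenvalues $7.6,\,0.4,\,1.81,\,0.19$, so $H$ has only **two** negative outliers.

The reason is that one eigenvalue of $H_{z\xi,zh}$ becomes negative and then returns as $z$ goes from $0$ to $1$. In particular, the static method of bounding the negative eigenvalues of $H$ by the real eigenvalues of $B$ [7–9] cannot give the count here.

### 3.3 Community detectability with a single eigenvector

The uninformative modes of $M_1$ and the informative modes of $M_2$ may interlace. Deflation removes the former.

**Proposition 2.** *Let $(\xi,h)$ be admissible.*

*(i) For all small $\varepsilon>0$, w.h.p. the number of eigenvalues of $\tilde H$ below $-\varepsilon$ equals the number of negative eigenvalues of $M_2$.*

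*(ii) If $\beta>1$, there are constants $\mu_*<0$ and $\gamma_1,\dots,\gamma_T>0$ with the following property. We have $\mu_1(\tilde H)\to\mu_*$, and the associated eigenvector $x$, with $\|x\|^2=nT$ and a suitable global sign, satisfies $\|(H-\mu_*)x\|=o(\|x\|)$ and*

$$\frac1n\sum_{i=1}^n\sigma_{i_t}\tanh(x_{i_t})\to\gamma_t\qquad\text{for every }t.$$

This also gives the exact price of a wrong persistence. For constant parameters and $\varrho=1$, the matrix $\tilde H$ has a negative outlier if and only if

$$\alpha>\sqrt{\rho(K(h^2))}\,\big/\,\rho(K(h\eta)).$$

By Lemma 1 in Appendix A, the right side is strictly larger than $\alpha_c(T,\eta)$ unless $h=\eta$.

## 4 Algorithm and guarantees

### 4.1 An algorithm without model parameters

Lemma 1 states that $\beta^2\le\varrho\tau$, with equality only when $h=\eta$ and $\xi\propto\lambda$. The least noisy couplings that make $\tilde H$ unstable should therefore reveal the parameters. A zero crossing of the static Bethe-Hessian was used to estimate a single temperature in [16].

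> **Algorithm 1.** *Input:* the $T$ graphs.
>
> 1. Compute $\hat d_t=\sum_iD_{i_t}(D_{i_t}-1)\big/\sum_iD_{i_t}$, where $D_v$ is the spatial degree of $v$. Define $\hat\varrho$ as $\varrho$ with $\hat d$ in place of $d$.
> 2. Consider the points of $(0,1)^{2T-1}$ whose coordinates are multiples of $1/\lceil\log n\rceil$. Among those where $\tilde H_{\xi,h}$ is not positive definite, let $(\hat\xi,\hat\eta)$ minimize $\hat\varrho$.
> 3. Set $\hat\tau=1/\hat\varrho(\hat\xi,\hat\eta)$, or $\hat\tau=0$ if there is no such point. Stop if $\hat\tau\le1$.
> 4. Set $\hat\lambda=\hat\tau\hat\xi$. Compute the lowest eigenvector $\hat x$ of $\tilde H_{\sqrt{\hat\tau}\hat\xi,\,\hat\eta}$, with $\|\hat x\|^2=nT$.
> 5. Draw independent labels $\hat\sigma_{i_t}\in\{\pm1\}$ with means $\tanh(\hat x_{i_t})$.

**Proposition 3.** *If $\tau>1$, then $\hat\tau\to\tau$, $\hat\eta\to\eta$ and $\hat\lambda\to\lambda$. Moreover, up to one global sign,*

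$$\frac1n\sum_{i=1}^n\sigma_{i_t}\hat\sigma_{i_t}\to\gamma_t>0\qquad\text{for every }t,$$

*where $\gamma_t$ is the constant of Proposition 2 at $(\lambda_d,\eta)$. If $\tau\le1$, then $\hat\tau\le1+o(1)$.*

**Computational cost.** The algorithm makes $O((\log n)^{2T-1})$ definiteness tests on sparse-plus-rank-$T$ matrices and computes one eigenvector. If the parameters are known to be constant in time, the grid can be restricted to constant sequences, which leaves $O(\log^2n)$ tests.

### 4.2 More classes and more snapshots

Consider $k$ classes with proportions $\pi$, labels being redrawn from $\pi$. Replace $1+\lambda_t\sigma\sigma'$ by a nonnegative kernel $\sum_{a\le k}\lambda_{a,t}\phi_a(\sigma)\phi_a(\sigma')$, where the $\phi_a$ are orthonormal in $L^2(\pi)$, $\phi_1\equiv1$ and $\lambda_{1,t}=1$. Define $U_a$ with $\phi_a(\sigma)$ in place of $\sigma$, and take

$$\Gamma=K(h)\oplus K(h\eta)^{\oplus(k-1)},\qquad\Lambda=\textstyle\bigoplus_a d\lambda_a\xi.$$

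Facts (2) and (3) below still hold, so Proposition 1 holds with the same proof.

For two classes with constant parameters, $\alpha_c(T,\eta)$ decreases to $\sqrt{(1-\eta^2)/(1+\eta^2)}$. If $\alpha$ exceeds this limit, fix $T_0$ with $\alpha>\alpha_c(T_0,\eta)$ and run Algorithm 1 on windows of $T_0$ snapshots. Each window is a copy of the model. By Markov's inequality, for any $T=T_n\ge T_0$, the absolute overlap is bounded below on all but a vanishing fraction of the snapshots.

## 5 Concluding remarks

After deflation, one eigenvector of the dynamical Bethe-Hessian tracks two communities through all snapshots whenever $\tau>1$, and the couplings can be learned from the matrix itself.

We do not prove that every estimator fails when $\tau<1$. This is conjectured in [2] and follows from [12] for $T=2$ and $\theta\equiv1$. We also do not analyze the k-means rounding of [1], and Propositions 2 and 3 concern two symmetric classes. Extending them to general affinities and to unbounded weights is a natural next step.

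# Supplementary material

Appendix A treats the threshold. Appendix B contains the main probabilistic estimate. Appendices C, D and E derive the three propositions.

## A The detectability threshold for finite $T$

In [1], $\alpha_c$ is the value at which a nonnegative $3T\times3T$ matrix has spectral radius one. The equations for its nonnegative eigenvector are

$$b_t=\eta^2b_{t-1}+\alpha_c^2s_{t-1},\qquad f_t=\eta^2f_{t+1}+\alpha_c^2s_{t+1},\qquad s_t=\eta^2(b_t+f_t)+\alpha_c^2s_t,$$

with $b_1=f_T=0$. Eliminating $b$ and $f$ gives $s=\alpha_c^2K(\eta^2)s$ with $s\geq0$ nonzero. By Perron–Frobenius, $\alpha_c^{-2}=\rho(K(\eta^2))$.

**Lemma 1.** *On $[0,1]^{2T-1}$, $\beta^2\le\varrho\tau$. If $\xi\ne0$ and equality holds, then $\xi\propto\lambda$ and $h=\eta$.*

*Proof.* Let $X=\sqrt d\,\xi K(h^2)\xi\sqrt d$ and $Z=\sqrt d\,\lambda K(\eta^2)\lambda\sqrt d$. Their spectral radii are $\varrho$ and $\tau$. The matrix $(\sqrt{X_{st}Z_{st}})$ has spectral radius $\beta$. Let $w\ge0$ be a unit top eigenvector of it. By Cauchy–Schwarz,

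$$\beta^2\le(w^\top Xw)(w^\top Zw)\le\varrho\tau.$$

In the case of equality, $w$ is the Perron vector of the positive matrix $Z$, so $w>0$. Equality in Cauchy–Schwarz then gives $X\propto Z$. The diagonal yields $\xi\propto\lambda$, and the next diagonal yields $h=\eta$. ∎

We also use an identity for trees, checked by comparing coefficients. On a tree rooted at $o$, with edges directed away from the root,

$$y^\top Hy=y_o^2+\sum_{u\to v}\frac{(y_v-\omega_{uv}y_u)^2}{1-\omega_{uv}^2}.\tag{1}$$

On a finite tree, $H$ is thus the precision matrix of a Gaussian Markov field, and $(H^{-1})_{uv}$ is the product of the weights along the path from $u$ to $v$.

## B The centered Bethe-Hessian matrix

In Appendices B and C we condition on weights and labels. Let $P$ be the block diagonal matrix with entries $p_{ij}^{(t)}$, including $i=j$. By the law of large numbers we may assume

$$p_{ij}^{(t)}\le C\theta_i/n,\qquad \sum_jp^{(t)}_{ij}\theta_j\le(1+o(1))\,d_t\theta_i,\tag{2}$$

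$$\xi P=U\Lambda U^\top,\qquad U^\top U\to I,\qquad U^\top\Sigma U\to\Gamma(h).\tag{3}$$

Put $\bar L=L+\xi P$ and $\bar H=H+\xi P$. A vector is *flat* if it is deterministic under this conditioning and has entries $O(n^{-1/2})$. Let $\mathcal D_\varepsilon$ be the set of complex $(\xi,h)$ with all $|h_t|\le1$ and $\varrho\le1-\varepsilon$.

**Lemma 2.** *Fix $\varepsilon\in(0,1)$ and flat vectors $u,v$. W.h.p., uniformly on $\mathcal D_\varepsilon$, the matrix $I+\bar L\Sigma$ is invertible, and $\bar Y=-(I+\bar L\Sigma)^{-1}\bar L$ satisfies*

$$u^\top\bar Yv=o(1),\qquad\|\bar Yv\|^2\le C/\varepsilon,$$

*with $C$ independent of $\varepsilon$.*

The proof uses the tangle-free trace method of [4]. Centered non-backtracking matrices were used to control a static Bethe-Hessian in [14]. Here we center with a second sparse graph, which avoids the remainder terms of those arguments. We fix a point of $\mathcal D_\varepsilon$ until the end of B.4.

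### B.1 Centering with a sparse graph

Put $\kappa=\log^{200}n$, $\ell=\lfloor\sqrt{\log n}\rfloor$ and $r^2=1-\varepsilon/2$. For each possible spatial edge $e$, at time $t$, draw an independent $A'_e\sim\mathrm{Bernoulli}(\kappa p_e)$, and set $w_e=\xi_t(A_e-A_e'/\kappa)$. These variables are independent and satisfy

$$\mathbb Ew_e=0,\qquad|w_e|\le|\xi_t|\le r,\qquad\mathbb E|w_e|^2\le(1+1/\kappa)|\xi_t|^2p_e.$$

Let $L'$ be the Bethe-Hessian of the spatial edges with weights $w$, minus the identity.

View the possible spatial edges as a multigraph on the $n$ individuals, with one edge per pair and time. A *walk* is a sequence of consecutive directed edges in which no edge is immediately followed by its own reversal. Its weight is the product of its $w_e$ and of a factor $K(h)_{tt'}$ for each two consecutive edges, at times $t$ and $t'$. Its first and last edges specify a start node and an end node.

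A walk is *tangle-free* if its multigraph has at most one cycle. Let $(Y_j)_{xy}$ be the total weight of the tangle-free walks of length $j$ from node $x$ to node $y$, and let $Y^\circ=\sum_{j=1}^\ell Y_j$.

### B.2 Counting walks

A *family* is a $q$-tuple of tangle-free walks, of prescribed lengths in $[1,\ell]$ with sum $N$, whose union is connected and which traverses each of its edges at least twice in total. Its *mass* is the expected modulus of the product of the weights.

**Claim.** For $q\le\log n$ and large $n$, the families whose union has cycle rank $g$ have total mass at most

$$n\,r^N(\log n)^{44q}\,\big(8^q\log^{24}n\,/\,n\big)^g.\tag{4}$$

*Proof.* Call a vertex of the union *special* if it is an endpoint of a walk or has degree at least $3$. Every leaf is an endpoint, and $\sum(\deg-2)=2g-2$. Hence there are $s\le2g+4q$ special vertices. They cut the union into $b=s+g-1\le3g+4q$ chains. A walk that enters a chain crosses it completely. So each chain has length at most $\ell$ and is crossed at least twice.

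First fix the *shape* of the family, meaning the family up to the names of the individuals and the times of the edges. At an interior vertex of a chain, the factor $|K(h)_{tt'}|\le1$ occurs at least twice. Consider a chain of length $a$ with given ends. By (2), summing over its interior vertices and its times, with each edge counted twice, gives at most

$$\frac Cn(1+o(1))^a\,\mathbf 1^\top\big(d|\xi|^2K(|h|^2)\big)^{a-1}d|\xi|^2\mathbf 1\le\frac{Cr^{2a}}n.\tag{5}$$

The last step follows by symmetrizing the matrix, whose spectral radius is $\varrho$ and whose trace is at most $T\varrho$. Each further traversal of an edge costs at most $r$. The special vertices have at most $n^s$ names. One shape therefore has mass at most $C^bn^{1-g}r^N$.

We now count shapes. Let $Q=\log^2n$, which bounds $\ell$ and the number of vertices. For given $s$, there are at most $(s^2\ell)^b\le Q^{3b}$ choices for the ends and lengths of the chains.

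In the resulting multigraph, a cycle, or a simple path with given ends, is determined by its edges outside a fixed spanning tree. This leaves at most $2^g$ choices. The edge set of a tangle-free walk is either a simple path, or a cycle together with two simple paths joining the endpoints to it. So there are at most $Q^48^g$ choices for the endpoints and the edge set.

A connected graph with at most one cycle carries at most two non-backtracking walks of given length between given vertices, one for each direction around the cycle. Hence there are at most $Q\cdot Q^{3b}(2Q^48^g)^q$ shapes. Bounding $C$ and $2$ by $Q$ gives (4). ∎

The claim has three consequences. In each expansion, terms in which some edge occurs exactly once vanish.

*(a) Norms.* Take $q=2\lfloor(\log n)/8\rfloor$, so that $8^q\le n^{0.6}$. Expanding the trace gives

$$\mathbb E\operatorname{tr}(Y_jY_j^*)^{q/2}\le2n\,r^{jq}(\log n)^{44q}.$$

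By Markov's inequality, $\|Y_j\|\le r^j\log^{45}n$ for all $j\le\ell$, with probability at least $1-1/n$.

*(b) Bilinear forms.* A walk that repeats an edge contains a cycle. So (4) with $q=1$ and $g\ge1$ gives $|\mathbb E\,u^\top Y^\circ v|\le n^{-1+o(1)}$. Only pairs of walks sharing an edge contribute to the variance, each by at most twice its mass times $C/n^2$. By (4) with $q=2$, the variance is at most $n^{-1+o(1)}$.

*(c) Images of flat vectors.* The quantity $\|Y^\circ v\|^2$ is a sum over pairs of walks with the same start. If their union is a tree and each edge is used twice, they are the same simple path. By (5), these pairs contribute at most $C\sum_jr^{2j}\le C/\varepsilon$ to the mean. The other pairs contribute at most $n^{-1+o(1)}$. As in (b), now with $q=4$, the variance is at most $n^{-1+o(1)}$.

### B.3 Inversion

Call an edge *present* if $A_e+A'_e>0$. A walk of length at most $\ell$ that is not tangle-free has more edges than vertices. The expected number of such walks on present edges is therefore at most $(\ell+1)^{\ell+2}(CT\kappa)^\ell/n=n^{-1+o(1)}$.

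With probability $1-n^{-1+o(1)}$, there is thus no such walk, all present degrees are at most $\kappa\log n$, the bounds in (a) hold, and

$$|u^\top Y^\circ v|\le1/\log n,\qquad\|Y^\circ v\|^2\le C/\varepsilon.$$

We work on this event.

On the directed present edges, let $J$ be the reversal and $W=\operatorname{diag}(w_e)$. Let $E_-$ and $E_+$ be the edge-by-node incidence matrices of start and end nodes. Put $\mathcal B=(E_+\Sigma E_-^\top-J)W$. Since $\Sigma$ has unit diagonal and $(I+JW)^{-1}=(I-W^2)^{-1}(I-JW)$,

$$Y_j=E_-^\top W\mathcal B^{j-1}E_+\quad(j\le\ell),\qquad L'=-E_-^\top W(I+JW)^{-1}E_+ .$$

In particular,

$$\mathcal B^jE_+=E_+\Sigma Y_j-JW\mathcal B^{j-1}E_+.\tag{6}$$

Iterating (6) gives $\|\mathcal B^\ell E_+\|\le r^\ell(\log n)^{O(1)}$. Summing (6) over $j\le\ell$ gives

$$(I+JW)\sum_{j=0}^{\ell-1}\mathcal B^jE_+=E_+(I+\Sigma Y^\circ)-\mathcal B^\ell E_+.$$

Multiplying by $E_-^\top W(I+JW)^{-1}$, we obtain

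$$(I+L'\Sigma)Y^\circ=-L'+\mathcal R,\qquad\|\mathcal R\|\le r^\ell(\log n)^{O(1)}.$$

This error is smaller than every power of $1/\log n$. Since $(I+L'\Sigma)(I+Y^\circ\Sigma)=I+\mathcal R\Sigma$, the matrix $I+L'\Sigma$ is invertible. With $Y'=-(I+L'\Sigma)^{-1}L'$,

$$\|(I+L'\Sigma)^{-1}\|\le\log^{46}n,\qquad|u^\top Y'v|\le2/\log n,\qquad\|Y'v\|^2\le C/\varepsilon.\tag{7}$$

### B.4 Removing the auxiliary graph

Call $A$ *good* if its degrees are at most $\log n$ and (7) has conditional probability at least $1/2$ given $A$. By Markov's inequality, $A$ is good with probability $1-n^{-1+o(1)}$.

Fix a good $A$ and write $L'-L=\sum_eA'_e\Delta_e$. Each $\Delta_e$ is a $2\times2$ block of norm $O(1/\kappa)$. If $A_e=0$, its off-diagonal entries are $\xi_t/\kappa+O(\kappa^{-2})$ and its diagonal entries are $O(\kappa^{-2})$. Bounding row sums shows that $\mathbb E[L'\mid A]=\bar L+O(1/\kappa)$ in norm. By independence of the $A'_e$, every vector $y$ depending only on $A$ satisfies

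$$\mathbb E\big[\|(L'-\bar L)y\|^2\mid A\big]\le C\|y\|^2/\kappa.$$

So for each $y$, some realization of $A'$ satisfies both (7) and $\|(L'-\bar L)y\|\le C\|y\|\log^{-100}n$.

Taking $y=\Sigma x$ for arbitrary $x$ shows that $\|(I+\bar L\Sigma)^{-1}\|\le2\log^{46}n$. Next take $y=(I+\Sigma\bar L)^{-1}v$, noting that $I+\Sigma\bar L$ is the transpose of $I+\bar L\Sigma$. The identity

$$Y'-\bar Y=-(I+L'\Sigma)^{-1}(L'-\bar L)(I+\Sigma\bar L)^{-1}$$

gives $\|(Y'-\bar Y)v\|\le C\log^{-8}n$. This proves the lemma at the fixed point.

Finally, take a union bound over a net of $\mathcal D_\varepsilon$ of mesh $\log^{-200}n$, which has polylogarithmic size. The norms and Lipschitz constants of $\bar L$ and $\Sigma$ are $O(\log n)$. So the inverse bound extends from the net up to a factor $2$, and $\bar Y$ changes by $o(1)$. This proves Lemma 2. ∎

When all $|h_t|<1$, we have $\bar H^{-1}=\Sigma+\Sigma\bar Y\Sigma$. The vector $\Sigma v$ is a bounded combination of finitely many flat vectors not depending on $h$. Hence, uniformly on this part of $\mathcal D_\varepsilon$,

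$$u^\top\bar H^{-1}v=u^\top\Sigma v+o(1),\qquad\|\bar H^{-1}v\|^2\le C/\varepsilon.\tag{8}$$

For real couplings there, $\bar H\succ0$. Indeed, $\bar H_{z\xi,h}$ is invertible for all $z\in[0,1]$ and positive definite at $z=0$.

## C Technical results on the eigenvalues

### C.1 Reaching the boundary $\varrho=1$

Fix an admissible $(\xi,h)$ and write $\Gamma=\Gamma(h)$. For $r\in[1,2]$, put $\Delta_r=(r^2-\xi^2)^{1/2}$ and

$$N(r)=\Delta_r\bar H_{\xi/r,h}\Delta_r=\xi^2D-r\xi A+\Delta_r(\Sigma^{-1}+\xi P/r)\Delta_r.$$

The last term and its first two derivatives in $r$ are bounded in norm. Therefore

$$N(1)=N(r)/r+(1-1/r)\xi^2D+O(r-1),\tag{9}$$

$$N(1)=N(r)-(r-1)N'(r)+O((r-1)^2).\tag{10}$$

For each fixed $r>1$, Lemma 2 applies at $(\xi/r,h)$ with $\varepsilon=1-r^{-2}$.

**Lemma 3.** *W.h.p. $D\preceq C(H+C)$. If $V$ has a fixed number of flat columns and $V^\top\Sigma V\preceq1+o(1)$, then $\bar H\succeq VV^\top-o(1)$.*

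*Proof.* The first statement follows from (9) at $r=2$, since $N(2)\succ0$ and $\|P\|\le C$. For the second, (8) gives $V^\top\bar H_{\xi/r,h}^{-1}V\preceq1+o(1)$. Hence $\bar H_{\xi/r,h}\succeq VV^\top-o(1)$. By (9), $\bar H\succeq VV^\top-C(r-1)-o(1)$. Let $r\downarrow1$. ∎

**Lemma 4.** *For each $r\in(1,2]$ there is an $nT\times2T$ matrix $X=[X_1,X_2]$ such that, w.h.p.,*

$$\|X\|^2\le\frac C{r-1},\qquad X^\top HX=M+O(r-1),\qquad X_2^\top\tilde HX_2=M_2+O(r-1).$$

*Proof.* Let $F=N(r)^{-1}\Delta_1U$ and $X=\Delta_1F\Gamma^{-1}$. The norm bound follows from (8). Since the columns of $U$ are supported on single snapshots, (3) and (8) give

$$G(r):=U^\top\Delta_1N(r)^{-1}\Delta_1U\to\Delta_1\Delta_r^{-1}\,\Gamma\,\Delta_r^{-1}\Delta_1.$$

The convergence is uniform on a complex neighborhood of $r$, so the derivatives also converge. The limit is smooth on $[1,2]$ and equals $\Gamma$ at $1$. As $F^\top N'(r)F=-G'(r)$, (10) yields

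$$F^\top N(1)F=G(r)+(r-1)G'(r)+O\big((r-1)^2\|F\|^2\big)=\Gamma+O(r-1).$$

Thus $X^\top\bar HX=\Gamma^{-1}+O(r-1)$, and $U^\top X=G(r)\Gamma^{-1}=I+O(r-1)$. Subtracting $X^\top U\Lambda U^\top X$ gives the second statement.

For the third, multiply the identity

$$\frac{\xi_t}{r+\xi_t}De_t=\Sigma^{-1}e_t+\frac{\xi}{r}Pe_t-\bar H_{\xi/r,h}e_t$$

by $U_2^\top\bar H_{\xi/r,h}^{-1}$. By (8), and since $U_2^\top e_t\to0$ and $U_2^\top\Sigma U_1\to0$, each term on the right tends to zero. Hence $X_2^\top De_t\to0$. As $e_t^\top De_t\to c_t$, the deflation term is negligible on $X_2$. ∎

### C.2 Proof of Proposition 1

(i) The weighted Ihara–Bass formula [17] states that $\det(I-B)=\det H\prod_e(1-\omega_e^2)$ when all $\omega_e^2\neq1$. For $|z|\le1/R$, we have $zB=B_{z\xi,zh}$ and $\varrho(z\xi,zh)\le R^{-2}$. At these couplings $\bar H$ is invertible, and

$$\det H=\det\bar H\cdot\det\big(I-z\Lambda U^\top\bar H^{-1}U\big).$$

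By (3) and (8), the last factor converges uniformly to $p(z)$. Rouché's theorem concludes.

(ii) Lemma 3 with $V=U\Gamma^{-1/2}$ gives

$$H\succeq UMU^\top-o(1),\tag{11}$$

so $\mu_{m+1}(H)\ge-o(1)$. Apply Lemma 4 with $r-1$ small and fixed, restricted to the negative eigenspace of $M$. The min-max principle gives $\mu_m(H)\le-\delta$.

It remains to bound $\mu_j(H)$ from above for $j>m$. For fixed $q$, w.h.p. a number of order $n$ of components of $\mathcal G$ have as their only spatial edges a $q$-star at time $1$. On such a component, test $H^{-1}$ on the indicator of the leaves of the star. By (1), this gives an eigenvalue of $H$ in $\big(0,\,1/(1+(q-1)\xi_1^2)\big]$. As $q$ is arbitrary, $\mu_j(H)\le o(1)$.

(iii) Let $\Pi$ be the projector on the negative eigenspace of $M$, and let $\mathcal N$ be the span of the first $m$ eigenvectors of $H$. For a unit vector $x\in\mathcal N$, (11) gives $\|M\|\,\|\Pi U^\top x\|^2\ge\delta-o(1)$. So $\Pi U^\top$ restricted to $\mathcal N$ is a map between two $m$-dimensional spaces whose singular values are bounded below. The same holds for its adjoint. This is (iii), after decreasing $\delta$. ∎

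### C.3 The deflated matrix

Write $K=K(h)$, and let $U_0$ be defined like $U_1$, with entries $(1-\theta_i/\Phi)/\sqrt n$. Given $x$, subtract a combination of the $e_t$ to obtain $y$ with $U_1^\top y=0$. Then $\|y\|\le C\|x\|$ and $U_2^\top y=U_2^\top x+o(\|x\|)$.

Put $\bar x=(e_t^\top x)_t$ and define $\bar y$ likewise, so that $\bar y=U_0^\top y$. Since $x$ and $y$ differ only in their snapshot means,

$$x^\top\Sigma^{-1}x=y^\top\Sigma^{-1}y-\bar y^\top K^{-1}\bar y+\bar x^\top K^{-1}\bar x.$$

The matrix $\tilde H-\Sigma^{-1}$ annihilates every $e_t$ and dominates $L$. Consequently

$$x^\top\tilde Hx\ge y^\top\big(\bar H-U_0K^{-1}U_0^\top-U_2\,d\lambda\xi\,U_2^\top\big)y+\bar x^\top K^{-1}\bar x.\tag{12}$$

Note that $\Sigma U_0=U_0K$, $U_0^\top U_0\to(1-1/\Phi)I$ and $U_0^\top U_2\to0$.

*Proof of Proposition 2(i).* Apply Lemma 3 with $V=[U_0K^{-1/2},\,U_2K(h\eta)^{-1/2}]$. Then (12) gives

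$$\tilde H\succeq U_2M_2U_2^\top-o(1).\tag{13}$$

This bounds the count from above, and Lemma 4 bounds it from below. ∎

**Lemma 5.** *Fix $\varepsilon>0$. W.h.p., $\tilde H_{\xi,h}\succ0$ simultaneously for all $(\xi,h)\in(0,1)^{2T-1}$ with $\varrho\le1-\varepsilon$ and $\beta\le1-\varepsilon$.*

*Proof.* Take $V=[U_0K^{-1/2},\,U_2(d\lambda\xi)^{1/2}]$. Since $\Sigma U_0K^{-1/2}=U_0K^{1/2}$, the columns of $\Sigma V$ are bounded combinations of fixed flat vectors, even as $h_t\to1$. By Lemma 2, uniformly,

$$V^\top\bar H^{-1}V=V^\top\Sigma V+o(1)\preceq\max(1-1/\Phi,\beta)+o(1)\prec1.$$

Hence $\bar H-VV^\top\succ0$. The right side of (12) is then positive unless $y=0$ and $\bar x=0$, that is, unless $x=0$. ∎

Finally, $\pm A\preceq D$, and the deflation term lies between $0$ and $D$. So Lemma 3 gives a continuity estimate: if $(\xi',h')$ is at small distance $\varepsilon$ from a fixed admissible $(\xi,h)$, then

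$$\pm(\tilde H_{\xi',h'}-\tilde H_{\xi,h})\preceq C\varepsilon(D+1)\preceq C\varepsilon(\tilde H_{\xi,h}+C).\tag{14}$$

## D The lowest eigenvector

This appendix proves Proposition 2(ii). As in [9, 10], we transfer functions from the limiting tree to the graph. We identify the eigenvector by a Perron–Frobenius argument on percolation clusters.

### D.1 The limiting tree

Give a spatial edge at time $t$ the parameter $\chi=\lambda_t$, and a temporal edge the parameter $\chi=\eta_t$. Independently declare each edge whose ends have equal labels *open* with probability $2\chi/(1+\chi)$. All other edges are closed. This is the Edwards–Sokal coupling [20].

A *local function* is a continuous function of a marked ball of fixed radius, bounded by a polynomial in the size of the ball. The marks are the times, weights, labels and edge states. By local convergence of inhomogeneous random graphs [22], and since ball sizes have bounded moments, averages of local functions over $\mathcal G$ converge to their expectations on the following rooted tree.

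Each individual is a path of $T$ nodes. The root $o$ is a uniform node of an individual with weight distributed as $\theta_1$. At time $t$, an individual of weight $\theta$ has $\mathrm{Poisson}(c_t\theta)$ spatial edges to new individuals, whose weights are size-biased. Edges are open independently with probability $\chi$. Each open cluster $\mathcal C$ receives an independent uniform sign $\epsilon_{\mathcal C}$, and $\sigma_v=\epsilon_{\mathcal C(v)}$.

Let $\mathcal T$ be this tree with all marks except the signs. As a local limit, it satisfies the mass transport principle: $\mathbb E\sum_v\Psi(o,v)=\mathbb E\sum_v\Psi(v,o)$ for isomorphism-invariant $\Psi\ge0$. In particular, a property that holds a.s. at the root holds a.s. at every node [19].

For a function $F$ of the rooted marked tree, write $F_v$ for its value with root $v$. Let $\mathcal F$ be the Hilbert space with squared norm $\mathbb E[(1+D_o)F_o^2]$. Local functions are dense in it. By mass transport, $Q(F,F')=\mathbb E[F_o(HF')_o]$ is symmetric and continuous on $\mathcal F$.

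Let $\mathcal F_1\subset\mathcal F$ consist of the functions that are linear in the signs given $\mathcal T$,

$$F_v=\sum_{\mathcal C}f(\mathcal C,v)\,\epsilon_{\mathcal C},\qquad\text{and set}\qquad\mu_*=\inf_{F\in\mathcal F_1\setminus\{0\}}\frac{Q(F,F)}{\mathbb EF_o^2}.$$

It suffices to prove the convergences almost surely along a subsequence of any given subsequence. We may therefore fix a sequence of graphs along which the local convergence, (13), the bound $D\preceq C(H+C)$ and $\limsup\mu_1(\tilde H)<0$ all hold.

### D.2 From eigenvectors to minimizers

Call a function *odd* if it changes sign when all labels are flipped. An odd local function $F$, evaluated on $\mathcal G$, satisfies $e_t^\top DF=o(\sqrt n)$. Hence $\|(\tilde H-H)F\|=o(\sqrt n)$. Elements of $\mathcal F_1$ are odd, so they are limits of odd local functions. This gives

$$\limsup\mu_1(\tilde H)\le\mu_*.\tag{15}$$

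Conversely, suppose that $\|x\|^2=nT$ and $\|(\tilde H-\mu)x\|=o(\|x\|)$, with $\mu<0$. Then $x^\top Dx\le Cn$. Along a subsequence, the Riesz representation theorem gives $F\in\mathcal F$ such that

$$\frac{x^\top F'}{nT}\to\mathbb E[F_oF'_o]\qquad\text{for all local }F'.$$

Testing with $(H-\mu)F'$ for odd local $F'$, and using density, shows that $Q(F,F')=\mu\,\mathbb E[F_oF'_o]$ for all $F'\in\mathcal F_1$.

Let $F^1\in\mathcal F_1$ have coefficients $f(\mathcal C,v)=\mathbb E[F_v\epsilon_{\mathcal C}\mid\mathcal T]$. For $F'\in\mathcal F_1$, both $F'_o$ and $(HF')_o$ are linear in the signs. So the last identity also holds with $F^1$ in place of $F$, and

$$Q(F^1,F^1)=\mu\,\mathbb E(F^1_o)^2.$$

Moreover,

$$\frac{(U_2^\top x)_t}{\sqrt n}\to\Phi^{-1/2}\,\mathbb E\big[\theta_o\sigma_oF^1_o\mid o\text{ has time }t\big].\tag{16}$$

By (13), these limits are not all zero. Thus $F^1\ne0$ and $\mu\ge\mu_*$.

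Apply this to the lowest eigenvectors, whose eigenvalues are bounded below by (13). Together with (15), it gives $\mu_1(\tilde H)\to\mu_*<0$ and shows that the infimum is attained.

### D.3 Minimizers have one sign

**Lemma 6.** *The coefficients of a nonzero minimizer vanish for finite clusters. After a global change of sign, $f(\mathcal C,v)>0$ for every infinite cluster $\mathcal C$ and every node $v$.*

*Proof.* We have $Q(F,F)=\mathbb E\sum_{\mathcal C}f(\mathcal C,o)\,(Hf(\mathcal C,\cdot))_o$, and the off-diagonal entries of $H$ are nonpositive. So $|f|$ also defines a minimizer. The minimizers form the null space of a nonnegative quadratic form. Hence the positive and negative parts $f_\pm$ lie in this null space, and

$$Hf_\pm(\mathcal C,\cdot)=\mu_*f_\pm(\mathcal C,\cdot).$$

If $f_\pm(\mathcal C,\cdot)$ vanishes at a node, this equation forces it to vanish at all neighbors. Therefore $f(\mathcal C,\cdot)$ has a constant sign $S(\mathcal C)\in\{-1,0,1\}$.

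*Finite clusters.* Let each node $v$ send mass $(1+D_v)f(\mathcal C,v)^2/|\mathcal C|$ to each node of each finite cluster $\mathcal C$. The expected mass sent is finite, so $\sum_v(1+D_v)f(\mathcal C,v)^2<\infty$ a.s. Identity (1) then applies to $f(\mathcal C,\cdot)$, and $\mu_*<0$ forces $f(\mathcal C,\cdot)=0$. Since $F\neq0$, infinite clusters exist with positive probability.

*Infinite clusters.* We show that $S$ takes the same value on all of them. This is an instance of the indistinguishability phenomenon of Lyons and Schramm [18], and we give a direct proof.

The cluster $\mathcal C(o)$ meets an individual in at most one interval of times. After the first generation, these intervals form a Galton–Watson process with finitely many types and finite offspring variances. Every type can produce the full interval, and the full interval can produce every type. The process is thus positively regular, and it is supercritical because it can survive.

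Let $V_j$ be the set of nodes of $\mathcal C(o)$ whose path from $o$ has exactly $j$ spatial edges. For such branching processes [21, Ch. V], $|V_j|/\mathbb E|V_j|$ converges in $L^2$ to a variable $Z$ of mean one, and $Z>0$ exactly when $\mathcal C(o)$ is infinite, almost surely.

Define a law on doubly rooted trees by

$$\mathbb Q_j[\Psi]=\mathbb E\sum_{v\in V_j}\Psi(o,v)\Big/\mathbb E|V_j|.$$

It is symmetric in $o$ and $v$ by mass transport. Let $t_0$ and $t_{j+1}$ be the times of $o$ and $v$, and let $t_1,\dots,t_j$ be the times of the spatial edges between them. By the Poisson construction, their law under $\mathbb Q_j$ is proportional to

$$\prod_{i=0}^jK(\eta)_{t_it_{i+1}}\prod_{i=1}^jd_{t_i}\lambda_{t_i}.$$

Given these times, the $j+1$ individuals on the path, with the subtrees hanging from them, are independent. The law of each depends only on its position and its two adjacent times. The transfer matrix above is positive. By Perron–Frobenius, balls of fixed radius around $o$ and $v$ are therefore asymptotically independent as $j\to\infty$.

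Write $S=S(\mathcal C(o))$, and approximate it within $\varepsilon$ in $L^2$ by a $[-1,1]$-valued function of a ball. The densities $|V_j|/\mathbb E|V_j|$ are bounded in $L^2$. So the $L^1(\mathbb Q_j)$ error is $O(\varepsilon)$ at each of the two roots. Since $S(\mathcal C(o))=S(\mathcal C(v))$,

$$\mathbb Q_j[S^2]=\mathbb Q_j[S]^2+O(\varepsilon)+o(1).$$

Letting $j\to\infty$ and then $\varepsilon\to0$ gives $\mathbb E[ZS^2]=\mathbb E[ZS]^2$. Thus $S$ is constant on $\{Z>0\}$. The constant is nonzero because $F\ne0$. ∎

### D.4 Conclusion

For a nonzero minimizer, the expectation in (16) equals $\mathbb E[\theta_of(\mathcal C(o),o)\mid o\text{ has time }t]$. The root cluster is infinite with positive probability at every time, so Lemma 6 shows that this expectation is nonzero.

Suppose that $\mu_2(\tilde H)\to\mu_*$ along a subsequence. Some combination $x$ of the first two eigenvectors, with $\|x\|^2=nT$, satisfies $(U_2^\top x)_1=0$. By D.2, it yields a nonzero minimizer for which (16) vanishes at $t=1$. This is a contradiction, so

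$$\liminf\mu_2(\tilde H)>\mu_*.\tag{17}$$

Fix a minimizer $F$ with $f\ge0$ and $\mathbb EF_o^2=1$. Its odd local approximations have limiting Rayleigh quotients arbitrarily close to $\mu_*$. By (17), they approximate the lowest eigenvector $x$, up to sign, to any relative accuracy in Euclidean norm. Hence $e_t^\top Dx=o(\|x\|)$, which gives $\|(H-\mu_*)x\|=o(\|x\|)$. Since $\tanh$ is Lipschitz,

$$\frac1n\sum_i\sigma_{i_t}\tanh(x_{i_t})\to\gamma_t:=\mathbb E\big[\tanh(\sigma_oF_o)\mid o\text{ has time }t\big].$$

Given $\mathcal T$, the variable $\sigma_oF_o$ equals $f(\mathcal C(o),o)$ plus a symmetric random variable. As $\tanh$ is odd and strictly increasing, the conditional mean of $\tanh(\sigma_oF_o)$ is positive when $\mathcal C(o)$ is infinite, and zero otherwise. Thus $\gamma_t>0$. ∎

By (17), the same limits hold for any vectors of squared norm $nT$ whose Rayleigh quotient for $\tilde H$ tends to $\mu_*$.

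## E Analysis of Algorithm 1

Local convergence gives $\hat d_t\to c_t^2\Phi/c_t=d_t$. By monotonicity of the spectral radius of nonnegative matrices, $\hat\varrho=(1+o(1))\varrho$ uniformly.

Suppose $\tau\le1$. Lemma 1 gives $\beta^2\le\varrho$. By Lemma 5, for each $\varepsilon>0$, w.h.p. $\tilde H\succ0$ at every point with $\varrho\le1-\varepsilon$. Hence $\hat\tau\le1+o(1)$.

Suppose $\tau>1$, and fix $b\in(1,\sqrt\tau)$. The point $(b\lambda/\tau,\eta)$ has $\beta=b>1$ and $\varrho=b^2/\tau<1$. By Proposition 2(i), $\tilde H$ has a negative outlier there. By (14), it also has a negative eigenvalue at the nearest grid point. Letting $b\downarrow1$, and then applying Lemma 5, gives

$$\varrho(\hat\xi,\hat\eta)\le1/\tau+o(1),\qquad\beta(\hat\xi,\hat\eta)\ge1-o(1).$$

By Lemma 1, the only point of $[0,1]^{2T-1}$ with $\varrho\le1/\tau$ and $\beta\ge1$ is $(\lambda/\tau,\eta)$. By compactness and continuity, $(\hat\xi,\hat\eta)$ converges to it. Therefore $\hat\tau\to\tau$, $\hat\lambda\to\lambda$ and $\sqrt{\hat\tau}\,\hat\xi\to\lambda_d$.

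By (14), the Rayleigh quotient of $\hat x$ for $\tilde H_{\lambda_d,\eta}$ tends to $\mu_*$. By D.4, $\frac1n\sum_i\sigma_{i_t}\tanh(\hat x_{i_t})\to\gamma_t$ for all $t$, up to one global sign. The independent rounding changes each of these averages by $o(1)$. This proves Proposition 3. ∎
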